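# Magnitude and Angle Dynamics of Single ReLU Neurons: Exact Conditions on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a single ReLU neuron is trained on spherically symmetric data, its angle to the target never increases. We determine all data distributions with this property. At every depth, the angle is monotone for all targets and initializations if and only if the data are white and centrally symmetric, where directions are weighted by squared length. For nondegenerate data, the same condition is equivalent to the magnitude having at most two phases, a decrease followed by an increase. Symmetry alone prevents spiraling into the target. In contrast, there are densities arbitrarily close to the Gaussian on which gradient flow winds infinitely often around the target direction, or its magnitude oscillates forever. Finally, we extend the characterization to gradient descent, with a sharp bound on the learning rate.

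## 1 Introduction

A single ReLU neuron is one of the few nonlinear models whose training can be followed from start to finish. For Gaussian inputs, its population gradient has a closed form (Tian 2017). Convergence proofs for such models often rest on the fact that the angle to the target decreases (Brutzkus and Globerson 2017; Yehudai and Shamir 2020).

Lee, Sim, and Ye (2022) asked whether gradient flow can oscillate or spiral. For spherically symmetric data, they reduced the flow of a multi-layer single neuron to two equations, one for its magnitude and one for its angle. They also conjectured that, from a large initialization, the magnitude first decreases and then increases.

Less is known about the shape of the trajectory on other data. Du, Lee, and Tian (2018) and Vardi, Yehudai, and Shamir (2021) prove convergence by tracking the distance to the target. Yehudai and Shamir (2020) observe numerically that the angle can increase on a shifted Gaussian. Bruna, Pillaud-Vivien, and Zweig (2023) and Young (2026) compare product distributions with the Gaussian along delocalized directions. Young also shows that, for convex activations, the limiting angular drift has the right sign on Rademacher inputs with a coordinate target. We know of no exact criterion, so we ask: *for which data do the magnitude and the angle behave as they do under spherical symmetry?*

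The answer has four parts.

- The angle is always monotone exactly when the data are symmetric and white. This class includes the Boolean cube and every whitened dataset closed under negation. For nondegenerate data, it is also exactly the class on which the magnitude has at most two phases.
- The two-phase conjecture holds for balanced neurons with at least two layers. With one layer, the second phase can be absent.
- Confinement to a plane characterizes spherical symmetry, while central symmetry suffices to exclude spirals. Without symmetry, infinite spirals and infinite oscillations both occur.
- For one-layer gradient descent, the angle is always monotone exactly when the data are symmetric with $\mathbb E[xx^\top]=\lambda I$ and the learning rate is at most $2/\lambda$.

## 2 Preliminaries

**Notation.** Let $d\ge2$ and $\sigma(a)=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $u^\perp$ is the hyperplane orthogonal to $u$. Positive constants $c$ may change from line to line.

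**Data distribution.** We assume only $0<\mathbb E\|x\|^2<\infty$. Define a measure on the unit sphere by
$$\mu(B)=\mathbb E\big[\|x\|^2\,\mathbf 1_{\{x\neq0,\ x/\|x\|\in B\}}\big],$$
and let $\check\mu(B)=\mu(-B)$. Then $\mathbb E F(x)=\int F\,d\mu$ for positively 2-homogeneous $F$. In particular, the square loss depends on the data only through $\mu$. Put
$$Q(w)=\mathbb E[\sigma(w^\top x)^2],\qquad H(u)=\mathbb E[\mathbf 1_{\{u^\top x>0\}}xx^\top],$$
so that $\nabla Q(u)=2H(u)u$. We call the data

- *symmetric* if $\mu=\check\mu$, which holds whenever $x$ and $-x$ have the same law;
- *white* if $\mathbb E[xx^\top]=\lambda I$ for some $\lambda>0$;
- *nondegenerate* if $H(u)$ is zero or invertible for almost every $u$, which holds whenever $x$ has a density.

The value of $\lambda$ only rescales time, so we take $\lambda=1$ unless stated otherwise.

**Lemma 2.1.** *The function $Q$ is constant on the unit sphere if and only if the data are symmetric and white. In that case $\mathbb E[\sigma(w^\top x)x]=w/2$ for all $w$.*

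The "if" part is well known (Goel, Klivans, and Meka 2018; Zhang, Saxe, and Latham 2025). Appendix A derives both parts from the Funk–Hecke formula.

**Training detail.** For $m\ge0$, an $(m+1)$-layer single ReLU neuron with positive scalar weights $v_1,\dots,v_m$ computes $v_1\cdots v_m\,\sigma(w^\top x)$. Write
$$p=\prod_k v_k,\qquad \beta=pw,\qquad A=\|\beta\|,\qquad u=\frac{w}{\|w\|},\qquad \kappa=\|w\|^2\sum_k v_k^{-2}.$$
We absorb the scalar weights of the target into $w^*$, so the loss is
$$L=\tfrac12\mathbb E\big[(\sigma(\beta^\top x)-\sigma(w^{*\top}x))^2\big].$$
After rescaling the parameters and time, we may assume $\|w^*\|=1$.

Let $\theta$ be the angle between $w$ and $w^*$, and let $\varphi=\pi-\theta$. Let $y$ be the component of $\beta$ orthogonal to $w^*$. We call $y/\|y\|$ the *azimuth*. A neuron is *balanced* if every $v_k$ equals $\|w\|$, in which case $\kappa=m$.

**Gradient method.** To include discrete data, we allow every convention for $\sigma'(0)$. A *gate* is a measurable function $\chi$ with $\mathbf 1_{\{u^\top x>0\}}\le\chi(x)\le\mathbf 1_{\{u^\top x\ge0\}}$. Set
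$$h(u)=2\mathbb E[\sigma(u^\top x)\sigma(w^{*\top}x)],\qquad \Phi=2\mathbb E[\chi\,\sigma(w^{*\top}x)x],\qquad g=\tfrac12(\nabla Q(\beta)-\Phi).$$
The vectors $\Phi$ are the subgradients of the convex function $h$ at $u$. They satisfy
$$\Phi^\top u=h(u),\qquad \Phi^\top\tilde u\le h(\tilde u)\quad\text{for all }\tilde u. \tag{1}$$

A *gradient flow* is an absolutely continuous solution of
$$\dot w=-pg,\qquad \dot v_k=-(p/v_k)\,w^\top g,$$
with any choice of gates. We follow it as long as $w\ne0$ and all $v_k>0$. The set of possible $g$ is compact, convex and upper semicontinuous in $\beta$, so solutions exist (Filippov 1988). If that set is a single point at initialization, upper semicontinuity also determines the initial velocity.

A prime denotes differentiation in the time $\tau=\int p^2\,dt$. Direct computation gives
$$\beta'=-(I+\kappa uu^\top)g. \tag{2}$$
Each $v_k^2-\|w\|^2$ is conserved (Du, Hu, and Lee 2018). Hence, along a flow, $\|w\|$, $v_k$, $p$ and $\kappa$ are smooth functions of $A\in(0,\infty)$, and $\|w\|$ is strictly increasing in $A$. If $A$ stays in a compact subset of $(0,\infty)$, the flow exists for all time and $\tau\asymp t$.

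For standard Gaussian data, $\Phi$ and $h$ are given by (Tian 2017; Lee, Sim, and Ye 2022)
$$\Phi_0=\frac{\varphi w^*+(\sin\varphi)u}{\pi},\qquad h_0=\frac{\sin\varphi-\varphi\cos\varphi}{\pi}. \tag{3}$$

## 3 Dynamics of gradient flow

Proofs omitted from this section appear in Appendix B.

### 3.1 Warm up: symmetric white data

For general data there is no formula like (3). The following inequalities take its place.

**Lemma 3.1.** *Suppose the data are symmetric and white, and let $q=\Phi-h(u)u$. For every gate,*
$$q^\top w^*\ge\tfrac12\|q\|^2.$$
*If $\theta\le\pi/2$, then also $\|\Phi-w^*\|^2\le1-\Phi^\top w^*\le\sin^2\theta$.*

*Proof.* Write $w^*=(\cos\theta)u+b$ with $b\perp u$, and put
$$\Delta=\sigma(\cos\theta\;u^\top x+b^\top x)-\sigma(\cos\theta\;u^\top x).$$
We have $\chi\,\sigma(\cos\theta\;u^\top x)=\sigma(\cos\theta)\sigma(u^\top x)$, and $\mathbb E[\sigma(u^\top x)x]$ is parallel to $u$. Therefore
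$$q^\top e=2\mathbb E[\chi\Delta\,e^\top x]\qquad\text{for all }e\perp u. \tag{4}$$
Since $\sigma$ is nondecreasing and 1-Lipschitz, $\Delta\,b^\top x\ge\Delta^2$. Taking $e=b$ gives $q^\top w^*\ge2\mathbb E[\chi\Delta^2]$. Taking $e=q$ and applying Cauchy–Schwarz gives $\|q\|^2\le4\mathbb E[\chi\Delta^2]$. This proves the first claim.

Next, $w^*-\Phi=2\mathbb E[(1-\chi)\sigma(w^{*\top}x)x]$, and symmetry gives $2H(w^*)\preceq I$. By Cauchy–Schwarz,
$$\|w^*-\Phi\|^2\le2\mathbb E[(1-\chi)\sigma(w^{*\top}x)^2]=1-\Phi^\top w^*.$$
Where $\chi<1$ we have $u^\top x\le0$, and hence $w^{*\top}x\le b^\top x$. The last expression is thus at most $2Q(b)=\sin^2\theta$. ∎

Subtracting a function of $u^\top x$ is a familiar device in single-index regression, where one assumes that $\mathbb E[x\mid u^\top x]$ is linear (Li and Duan 1989). For ReLU, homogeneity means that the single identity in Lemma 2.1 is enough.

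**Proposition 3.2 (The decoupled system).** *On symmetric white data, every gradient flow satisfies, almost everywhere,*
$$A'=\frac{1+\kappa}{2}\big(h(u)-A\big),\qquad u'=\frac{q}{2A},\qquad (h(u))'=\frac{\|q\|^2}{2A}. \tag{5}$$

*Proof.* Substitute $g=(\beta-\Phi)/2$ into (2) and take radial and tangential parts. For the third equation, fix $\Phi$ at a time of differentiability. By (1), $h(u(\cdot))-\Phi^\top u(\cdot)$ attains its minimum at that time, so $(h(u))'=\Phi^\top u'$. ∎

Thus the direction performs gradient ascent of $h$ on the sphere. Depth and initialization scale enter its equation only through a change of time.

### 3.2 Characterization for multi-layer single ReLU neurons

We say that the magnitude has *at most two phases* if there are no times $t_1<t_2<t_3$ with $\|w(t_2)\|>\max\{\|w(t_1)\|,\|w(t_3)\|\}$.

**Theorem 3.3.** *Fix $m\ge0$. The following are equivalent.*

1. *The data are symmetric and white.*
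2. *For every target and every gradient flow, $\theta(t)$ is nonincreasing.*
3. *The data are nondegenerate and, for every target and every gradient flow, the magnitude has at most two phases.*

*The equivalence remains true if statements 2 and 3 are restricted to balanced flows.*

*Proof.* Assume statement 1. Lemma 3.1 and (5) give $(\cos\theta)'=q^\top w^*/(2A)\ge0$, which is statement 2. For $\delta=h(u)-A$, they also give
$$\Big(\delta\,e^{\frac12\int(1+\kappa)d\tau}\Big)'=\frac{\|q\|^2}{2A}\,e^{\frac12\int(1+\kappa)d\tau}\ge0. \tag{6}$$
So once $A'$ is nonnegative, it stays nonnegative. By Fubini's theorem, $\mu(u^\perp)=0$ for almost every $u$, and for such $u$ we have $H(u)=I/2$. This proves statement 3.

Now suppose statement 1 fails. By Lemma 2.1, there is a unit vector $w^*$ such that $\nabla Q(w^*)$ is not parallel to $w^*$. Start a balanced flow at $\beta=2w^*$. There every gate gives $g=\frac12\nabla Q(w^*)$. By (2), the flow leaves the target axis, so $\theta$ increases from zero and statement 2 fails. Appendix B.1 shows that statement 3 fails as well. ∎

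Rates follow under the spread assumption of Yehudai and Shamir (2020).

**Corollary 3.4.** *Suppose the data are symmetric and white, and every two-dimensional marginal has a density that is at least $b_0>0$ on the centered disc of radius $a_0$. Put $\gamma=\pi a_0^4b_0/4$. If $0<\theta(0)<\pi$, then $\beta\to w^*$ and*
$$\gamma\,\frac{\varphi\sin\varphi}{2\pi A}\le\varphi'\le\frac{\sin\varphi}{2A}. \tag{7}$$
*If moreover $m\ge1$, the neuron is balanced and $A(0)\ge1$, then the magnitude strictly decreases until some time $t_1\in(0,\infty)$ and strictly increases afterwards.*

The inequalities (7) are those behind the angle bounds of Lee, Sim, and Ye, with the lower rate multiplied by $\gamma$. The last statement proves their conjecture for balanced multi-layer neurons. Section 5 shows that $m\ge1$ is needed.

### 3.3 Spirals and oscillations

Magnitude and angle determine the trajectory when the azimuth is constant. This is the property that requires spherical symmetry.

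**Proposition 3.5.** *Let $d\ge3$ and fix $m\ge0$. For every target, every flow stays in $\operatorname{span}\{w(0),w^*\}$ if and only if $\mu$ is a multiple of the uniform measure.*

On other data the azimuth can move. Whether it can move forever depends on the asymmetry of $\mu$ near the target's kink.

**Theorem 3.6.** *Suppose $\mu(w^{*\perp})=0$ and $H(w^*)$ is invertible. Consider a flow of any depth with $\beta(t)\to w^*$ as $t\to\infty$. Then $\theta$ is eventually zero or eventually strictly decreasing. In the second case, if*
$$\int\log\frac1{|w^{*\top}x|}\;d|\mu-\check\mu|(x)<\infty, \tag{8}$$
*then the azimuth has finite length on some interval $[t_0,\infty)$. In particular, this holds for symmetric data.*

So the angle cannot oscillate forever. The azimuth and the magnitude can both fail to settle.

**Theorem 3.7.** *Let $d=3$, $w^*=e_3$ and $0<\varepsilon\le1/100$. There are distributions $\mathcal D_1,\mathcal D_2$ with positive densities, each within total variation distance $2\varepsilon$ of $\mathcal N(0,I)$, with the following properties.*

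1. *On $\mathcal D_1$, every flow of every depth with $0<\theta(0)<\pi$ satisfies $\beta\to w^*$. Its azimuth is $(\cos\psi(t),\sin\psi(t),0)$ for a continuous function*
$$\psi(t)=\frac\varepsilon4\log t+O(1).$$
2. *On $\mathcal D_2$, one-layer flows from a nonempty open set of initializations converge to $w^*$, while $\|w(t)\|-\|w^*\|$ changes sign infinitely often.*

*Both distributions satisfy (8) with $\log$ replaced by $\log^a$, for every $0<a<1$.*

The exponent of the logarithm in (8) is therefore optimal. Spiraling gradient flows are known for specially constructed convex functions (Daniilidis, Ley, and Sabourau 2010; Daniilidis, Haddou, and Ley 2021). Here the function is the realizable square loss of one neuron, and $\mathcal D_1$ only adds to the Gaussian a small fraction of inputs with label zero.

## 4 Generalization to gradient descent

Gradient descent updates the first layer by $w_+=w-\eta pg$. We follow the iterates as long as they are nonzero. The next result involves no approximation by the flow.

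**Theorem 4.1.** *Let $m=0$ and fix $\eta>0$. The angle is nonincreasing along gradient descent for all targets and initializations if and only if the data are symmetric, $\mathbb E[xx^\top]=\lambda I$, and $\eta\lambda\le2$. In that case,*
$$\|w(T+1)\|\ge\|w(T)\|\quad\Longrightarrow\quad\|w(T+2)\|\ge\|w(T+1)\|.$$
*For $m\ge1$ and symmetric white data, the angle does not increase in any step with $p>0$ and $\eta\lambda p^2\le2$.*

*Proof.* For sufficiency, take $\lambda=1$ and $s=\eta p^2/2\in(0,1]$. Then
$$w_+=(1-s)w+(s/p)\Phi.$$
If $\theta<\pi/2$, the cone of half-angle $\theta$ about $w^*$ is convex and contains the ball of radius $\sin\theta$ about $w^*$. By Lemma 3.1 it contains $\Phi$, and hence $w_+$.

If $\theta\ge\pi/2$, write $w_+=au+(s/p)q$, where $0\le a\le\|w_+\|$. Then
$$w_+^\top w^*\ge a\cos\theta\ge\|w_+\|\cos\theta.$$
In both cases the angle does not increase.

Now let $m=0$. By (1), $\|w_+\|=w_+^\top u_+\le(1-s)\|w\|+s\,h(u_+)$. If $\|w_+\|\ge\|w\|$, this gives $\|w_+\|\le h(u_+)$. The next iterate then satisfies
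$$\|w_{++}\|\ge w_{++}^\top u_+=(1-s)\|w_+\|+s\,h(u_+)\ge\|w_+\|.$$

For necessity, start from $w=aw^*$ with $a>1$. Then $w_+=aw^*-\frac{\eta}{2}(a-1)\nabla Q(w^*)$. If the angle stays zero for all targets, $Q$ is constant on the sphere, and Lemma 2.1 applies. Thus $\nabla Q(w^*)=\lambda w^*$. If $\eta\lambda>2$ and $a$ is large, the angle jumps from $0$ to $\pi$. ∎

## 5 Examples

**Data in the class.** Theorem 3.3 covers independent symmetric coordinates of equal variance, including the uniform law on $\{\pm1\}^d$. The target may be sparse or dense. For symmetric isotropic log-concave data, Corollary 3.4 holds with a universal $\gamma$, since planar isotropic log-concave densities are uniformly bounded below near the origin (Lovász and Vempala 2007).

**Data outside the class.** A shifted standard Gaussian is not white, which agrees with the experiment of Yehudai and Shamir (2020). A finite Gaussian sample is almost surely not symmetric, even after linear whitening. In both cases some flow has an increasing angle.

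**Nondegeneracy is needed in statement 3.** Let $x=e_1$ almost surely and $m=0$. Only $w_1$ can move, and it moves monotonically without changing sign. So the magnitude is monotone, although the data are not white.

**One layer can skip the second phase.** Take Gaussian data and $m=0$, and put $a(t)=w^{*\top}w(t)-1$. While $a>0$, (3) gives
$$\dot y=-\tfrac12\Big(1-\frac{\sin\theta}{\pi\|w\|}\Big)y,$$
so $\|y(t)\|\le\|y(0)\|e^{-t/3}$. Lemma 3.1 gives $\dot a\ge-\frac12a-\frac12\|y\|^2$. Therefore $e^{t/2}a(t)\ge a(0)-3\|y(0)\|^2$. If the right side is positive, then $\|w\|>1\ge h(u)$ for all time, and the magnitude decreases forever. Such initializations can have arbitrarily large norm.

## 6 Conclusion

The regularity of single-neuron training on spherical data has three separate sources. Planar motion requires rotation invariance of $\mu$. A monotone angle and a magnitude with at most two phases require only symmetry and whiteness, and for nondegenerate data each of these two properties forces the other. The absence of spirals already follows from symmetry.

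**Limitation and future work.** We treated realizable labels and no bias term. The characterization concerns all targets at once, so other data may behave well for a particular target. The examples of Theorem 3.7 wind very slowly and are tailored to the target: by Fubini's theorem, (8) holds for almost every target on any fixed distribution. It remains open how many phases the magnitude can have on $n$ data points.

## Appendix A. Discussion on data distribution

The following multiplier computation is classical (see Groemer 1996, and Bach 2017 for integer powers).

**Lemma A.1.** *Let $a\ge1$ and let $\nu$ be a finite measure on the sphere. The function $u\mapsto\int\sigma(u^\top x)^a\,d\nu(x)$ is constant on the sphere if and only if $\nu$ annihilates every spherical harmonic of degree $k\ge1$ with $k-a\notin\{2,4,6,\dots\}$.*

*Proof.* For a harmonic $Y$ of degree $k$, the Funk–Hecke formula gives
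$$\int Y(u)\sigma(u^\top x)^a\,du=c_k(a)Y(x).$$
Here $c_k(a)$ is a positive multiple of $\int_0^1t^aP_k(t)(1-t^2)^{(d-3)/2}dt$, and $P_k$ is the Legendre polynomial of dimension $d$. For $a>k$, Rodrigues' formula and $k$ integrations by parts show that $c_k(a)>0$.

The spherical Laplacian of $\sigma(u^\top x)^{a+2}$ is
$$(a+2)(a+1)\sigma(u^\top x)^a-(a+2)(a+d)\sigma(u^\top x)^{a+2}.$$
Pairing with $Y$, whose eigenvalue is $-k(k+d-2)$, gives
$$(a+2)(a+1)\,c_k(a)=(a+2-k)(a+k+d)\,c_k(a+2).$$
By iteration, $c_k(a)=0$ exactly when $k-a\in\{2,4,\dots\}$. A continuous function is constant exactly when it is orthogonal to all harmonics of positive degree. ∎

*Proof of Lemma 2.1.* For $a=2$, the relevant degrees are $k=2$ and all odd $k$. The degree-two condition says that $\int xx^\top d\mu$ is a multiple of $I$. The odd conditions say that $\mu=\check\mu$, since harmonics span a dense space of continuous functions. In that case $Q(w)=\|w\|^2/2$, and differentiation gives the stated identity. ∎

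The same argument shows that most powers of ReLU admit no class beyond the spherical one.

**Proposition A.2.** *Consider one layer with activation $\sigma^s$, where $s>1$ and $0<\mathbb E\|x\|^{2s}<\infty$. Define $\mu_s$ like $\mu$, with weight $\|x\|^{2s}$. The angle is nonincreasing for all targets and flows if and only if $\mu_s$ satisfies the condition of Lemma A.1 with $a=2s$.*

For integer $s$, the condition says that $\mu_s$ is a symmetric weighted spherical $2s$-design. If $2s$ is not an integer, it forces $\mu_s$ to be uniform.

*Proof.* Let $Q_s(w)=\mathbb E\sigma(w^\top x)^{2s}$. The loss gradient at $2w^*$ is a positive multiple of $\nabla Q_s(w^*)$. So monotonicity forces $Q_s$ to be constant on the sphere.

Conversely, if $Q_s$ is constant there, then $\mathbb E[\sigma(u^\top x)^{2s-1}b^\top x]=0$ for $b=w^*-(\cos\theta)u$. Hence
$$\|w\|\frac{d}{dt}\cos\theta=s\,\mathbb E\Big[\big(\sigma(w^{*\top}x)^s-\sigma(\cos\theta\;u^\top x)^s\big)\,\sigma(w^\top x)^{s-1}\,b^\top x\Big].$$
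The integrand is nonnegative because $\sigma^s$ is nondecreasing. ∎

## Appendix B. Proofs of lemmas, propositions, and theorems

Throughout, $z=\beta-w^*$ and $H=H(w^*)$.

**Lemma B.1.** *Suppose $\mu(w^{*\perp})=0$, and define*
$$G(s)=s\,|\mu-\check\mu|\big(\{|w^{*\top}x|\le2s\}\big)+\int_{\{|w^{*\top}x|\le2s\}}|w^{*\top}x|\,d\mu .$$
*If $w^{*\top}\beta\ge\frac12$, then $\|g-Hz\|\le G(\|y\|)$ for every gate. The function $G$ is nondecreasing, and $G(s)=o(s)$ as $s\to0$. Under (8), $\int_0^{1/2}G(s)s^{-2}ds<\infty$.*

*Proof.* Using $\sigma(a)-a=\sigma(-a)$ and the substitution $x\mapsto-x$, we obtain
$$g-Hz=\int_{\{w^{*\top}x<0\}}\sigma(\beta^\top x)\,x\;d(\mu-\check\mu)+\mathbb E[(1-\chi)\sigma(w^{*\top}x)x].$$
Both integrands vanish unless $(\beta^\top x)(w^{*\top}x)\le0$. For a unit vector $x$ with this property,
$$|\beta^\top x|+(w^{*\top}\beta)|w^{*\top}x|=|y^\top x|\le\|y\|.$$
This proves the bound. The measure of the strip $\{|w^{*\top}x|\le2s\}$ tends to zero, so $G(s)=o(s)$. By Fubini's theorem, $\int_0^{1/2}G(s)s^{-2}ds$ is at most the integral in (8) plus twice the total mass of $\mu$. ∎

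### B.1 Proofs for Section 3.2

*End of the proof of Theorem 3.3.* Suppose the data are nondegenerate and statement 1 fails. The unit vectors $u$ for which $\nabla Q(u)=2H(u)u$ is not parallel to $u$ form a nonempty open set, on which $H(u)\neq0$. Choose $w^*$ in this set so that $\mu(w^{*\perp})=0$ and $H$ is invertible. By (2) and Lemma B.1, balanced flows satisfy
$$z'=-Jz+o(\|z\|),\qquad J=(I+m\,w^*w^{*\top})H.$$

The vectors $w^*$ and $J^\top w^*=(1+m)Hw^*$ are independent. Since $J$ is invertible, so are $J^\top w^*$ and $(J^\top)^2w^*$. Pick $z_0$ with $w^{*\top}Jz_0=0$ and $w^{*\top}J^2z_0<0$. Then $F(\tau)=w^{*\top}e^{-\tau J}z_0$ satisfies $F(\pm\tau_1)<F(0)$ for some $\tau_1>0$.

Start at $z(0)=\epsilon e^{\tau_1J}z_0$. As $\epsilon\to0$, Grönwall's inequality gives
$$A(\tau)=1+\epsilon F(\tau-\tau_1)+o(\epsilon)\qquad\text{uniformly on }[0,2\tau_1].$$
For small $\epsilon$, the magnitude at $\tau_1$ exceeds its values at $0$ and $2\tau_1$. So statement 3 fails. ∎

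*Proof of Corollary 3.4.* By (4) and (5),
$$2A\sin\varphi\;\varphi'=q^\top w^*=2\mathbb E[\chi\Delta\,b^\top x].$$
The integrand is nonnegative and 2-homogeneous, and depends only on the projection of $x$ to $\operatorname{span}\{u,w^*\}$. For Gaussian data, the right side equals $\varphi\sin^2\varphi/\pi$ by (3). Integrating instead against $b_0$ times Lebesgue measure on the disc multiplies this value by $\gamma$. This gives the lower bound in (7).

Hyperplanes have measure zero, so $2\mathbb E[\chi xx^\top]=I$. Together with (4) and $|\Delta|\le|b^\top x|$, this yields $\|q\|\le\sin\theta$. The upper bound follows.

We have $0<h(u(0))\le h(u)\le1$. By (5), $A$ stays between $\min\{A(0),h(u(0))\}$ and $\max\{A(0),1\}$, so the flow is global. By (7), $\theta$ is positive at finite times and tends to zero. Hence $h(u)\to1$ and $A\to1$.

For the last claim, symmetry and the identity $\sigma(a)-\sigma(-a)=a$ give
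$$1-h(u)=\mathbb E\big[(\sigma(u^\top x)-\sigma(w^{*\top}x))^2\big]\ge\tfrac14\|u-w^*\|^2.$$
Thus $\delta(0)<0$. Since $q\ne0$, the inequality in (6) is strict. It therefore suffices to rule out that $\delta<0$ for all time.

In that case $A$ would decrease to $1$. Then (7) gives $\theta'\ge-\theta/2$, and so $1-h(u)\ge ce^{-\tau}$. Since $\kappa=m\ge1$, we also have $A'\le h(u)-A$. Hence $(e^\tau(A-1))'\le-c$, which contradicts $A>1$. ∎

### B.2 Proofs of Proposition 3.5 and Theorem 3.6

*Proof of Proposition 3.5.* If $\mu$ is uniform, (3) shows that the vector field is locally Lipschitz and lies in $\operatorname{span}\{w,w^*\}$. So the plane is invariant.

Conversely, suppose all flows stay in the stated span. Flows from $2w^*$ then stay on the axis. As in Theorem 3.3, the data are therefore symmetric and white, and
$$2h(u;w^*)=u^\top w^*+\int|u^\top x|\,|w^{*\top}x|\,d\mu. \tag{9}$$
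For almost every $u$, the vector $\Phi$ is unique and equals $\nabla h(u)$. Considering the initial velocity in (5) gives $\nabla h(u)\in\operatorname{span}\{u,w^*\}$. Since $h$ is Lipschitz, it is invariant under rotations fixing $w^*$. As $d\ge3$, we can write $h(u;w^*)=k(w^*,u^\top w^*)$.

By (9), $k(u,a)=k(w^*,a)$ whenever $u^\top w^*=a$. For fixed $|a|<1$, any two sufficiently close unit vectors have inner product $a$ with a common third one. So $k(\cdot,a)$ is locally constant, and hence constant.

It follows that (9) is unchanged when $\mu$ is replaced by any rotated copy $\tilde\mu$. An even measure $\nu$ is determined by its cosine transform $u\mapsto\int|u^\top x|\,d\nu$ (Groemer 1996). Hence $|w^{*\top}x|\,d\mu=|w^{*\top}x|\,d\tilde\mu$ for every $w^*$, and $\mu=\tilde\mu$. ∎

The next lemma is a form of the asymptotic theorems of Perron and Levinson (Coddington and Levinson 1955).

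**Lemma B.2.** *Let $J$ be self-adjoint and positive definite on a Euclidean space with norm $|\cdot|$. Suppose $z'=-Jz+e$, where $|e|=o(|z|)$ as $\tau\to\infty$. Then either $z$ is eventually zero, or $n=z/|z|$ is eventually defined and its distance to one eigenspace of $J$ tends to zero. In the second case, $\int^\infty|e|/|z|\,d\tau<\infty$ implies $\int^\infty|n'|\,d\tau<\infty$.*

*Proof.* Eventually $|z|$ is nonincreasing, so we may assume that it never vanishes. With $\epsilon=|e|/|z|$ and $R=\langle n,Jn\rangle$, we have
$$n'=-(J-R)n+O(\epsilon).$$
Let $n_i$ be the components of $n$ in the eigenspaces of $\lambda_1<\lambda_2<\cdots$, and let $a_j=\sum_{i\le j}|n_i|^2$. Then
$$a_j'=2\sum_{i\le j<l}(\lambda_l-\lambda_i)|n_i|^2|n_l|^2+O(\epsilon)\ge c\,a_j(1-a_j)-O(\epsilon).$$
Since $\epsilon\to0$, each $a_j$ tends to $0$ or $1$. Thus $|n_j|\to1$ for one index $j$, and $R\to\lambda_j$.

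For $i\ne j$, we have $|n_i|'=(R-\lambda_i)|n_i|+O(\epsilon)$ almost everywhere. The coefficient eventually has a fixed sign and is bounded away from zero. If $\epsilon$ is integrable, integration shows that $|n_i|$ is integrable. Finally, $|n'|=O(\epsilon+\sum_{i\ne j}|n_i|)$. ∎

*Proof of Theorem 3.6.* Since $A\to1$, we have $\tau\asymp t$ and $\kappa=\kappa_*+O(\|z\|)$ for a constant $\kappa_*\ge0$. Put $M=I+\kappa_*w^*w^{*\top}$ and $J=MH$. By (2) and Lemma B.1,
$$z'=-Jz+O\big(G(\|z\|)+\|z\|^2\big). \tag{10}$$
The matrix $J$ is self-adjoint and positive definite for the norm $|z|^2=z^\top M^{-1}z$.

If $z$ is eventually zero, we are done. Otherwise $(\log|z|)'\le-c$ eventually, so $\|z\|$ is integrable. Under (8), changing variables from $\tau$ to $|z|$ and applying Lemma B.1 gives
$$\int^\infty\frac{G(\|z\|)}{\|z\|}\,d\tau<\infty. \tag{11}$$

*Case 1: $w^*$ is not an eigenvector of $H$.* Then it is not an eigenvector of $J$. By Lemma B.2, $z/|z|$ approaches the eigenspace of some eigenvalue $\lambda_j>0$. This space does not contain $w^*$, so eventually $\|y\|\ge c|z|$. Hence $y'=-\lambda_jy+o(\|y\|)$. In this region the azimuth is a Lipschitz function of $z/|z|$. Under (8), it has finite length by (10), (11) and Lemma B.2.

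*Case 2: $w^*$ is an eigenvector of $H$.* Then $H$ preserves $w^{*\perp}$. The projection of $u$ to that space is $y/A$, and $g=O(\|z\|)$. Projecting (2) gives
$$y'=-Hy+O\big(G(\|y\|)+\|z\|\,\|y\|\big).$$
Apply Lemma B.2 to $y$. Either $y$ is eventually zero, or $y'=-\lambda_jy+o(\|y\|)$ for some $\lambda_j>0$. Under (8), the argument for (11) applies to $y$, and the azimuth again has finite length.

In both cases, unless $y$ is eventually zero, the logarithmic derivative of $\tan\theta=\|y\|/(1+w^{*\top}z)$ tends to $-\lambda_j$. So $\theta$ is eventually strictly decreasing. ∎

### B.3 Proof of Theorem 3.7

Take independent random variables $S,U,R$, where

- $\mathbb P(S>s)=1/s$ for $s\ge1$;
- $U$ is uniform on $[0,\frac\pi{24}]\cup[\pi,\pi+\frac\pi{24}]$;
- $R$ is uniform on $[0,\sqrt3]$, so that $\mathbb ER^2=1$.

Put $\alpha=\frac\varepsilon4\log S+U$ and $n=(e_1+e_3)/\sqrt2$. Both distributions have the form
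$$\frac{\mathcal N(0,\Sigma)+\varepsilon\operatorname{Law}(R\xi)}{1+\varepsilon},$$
with the following choices:
$$\mathcal D_1:\quad\Sigma=I,\qquad\xi=(\cos\alpha,\ \sin\alpha,\ -e^{-S}),$$
$$\mathcal D_2:\quad\Sigma=I+\varepsilon nn^\top,\qquad\xi=(-\sqrt2\cos\alpha,\ \sin\alpha,\ -e^{-S}).$$

The map $(R,U,S)\mapsto R\xi$ has nonzero Jacobian for $R>0$, so both distributions have positive densities. The total variation bound follows from the mixture weight and Pinsker's inequality. The claim about $\log^a$ follows from $\mathbb ES^a<\infty$ for $a<1$.

We absorb the factor $1/(1+\varepsilon)$ into time. The added inputs have label zero, so they contribute $\varepsilon\,\mathbb E[\sigma(\beta^\top\xi)\xi]$ to $g$.

**Lemma B.3.** *Let $\zeta=\rho e^{i\psi}$ be a nonvanishing $C^1$ complex function of $\tau$ that tends to zero. Suppose*
$$\zeta'=-k\zeta-\varepsilon\,\mathbb E[\sigma(\beta^\top\xi)e^{i\alpha}]+O(\rho^2),$$
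$$\beta^\top\xi=\rho\big(\cos(\psi-\alpha)+o(1)\big)-(1+o(1))e^{-S},$$
*where $k(\tau)$ is real, $k\to\frac12$, and the errors are uniform in $(S,U)$. Then $\psi=\frac\varepsilon4\log\tau+O(1)$.*

*Proof.* Let $s=\log(1/\rho)$ and $W=\sigma(\beta^\top\xi)/\rho$. For large $\tau$, $W$ is bounded and vanishes unless $S\ge s-1$. Taking real and imaginary parts of $\zeta'/\zeta$ gives
$$s'\to\tfrac12,\qquad \psi'=\varepsilon\,\mathbb E[W\sin(\psi-\alpha)]+O(e^{-s}).$$
The event $s-1\le S\le s+\sqrt s$ has probability $o(1/s)$. On $S>s+\sqrt s$, we have $W=\sigma(\cos(\psi-\alpha))+o(1)$. Conditionally on $S\ge s$, the variable $\alpha-\frac\varepsilon4\log s$ has the law of $\alpha$.

Define
$$D=\psi-\tfrac\varepsilon4\log s,\qquad \Lambda(a)=\sigma(\cos a)\sin a,\qquad F(D)=\mathbb E\Lambda(D-\alpha).$$
The preceding observations give
$$s\,D'=\varepsilon\big(F(D)-\tfrac18\big)+o(1).$$
By the choice of $U$,
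$$\pm\mathbb E\Lambda(\pm\tfrac\pi4-U)\ge\tfrac14\cos\tfrac\pi{12}>0.24.$$
Since $\Lambda$ is 1-Lipschitz and $\mathbb E\log S=1$, replacing $U$ by $\alpha$ changes these expectations by at most $\varepsilon/4$. So $F(\pi/4)>1/8$ and $F(-\pi/4)<0$.

For large $\tau$, $D$ can therefore cross the levels $\frac\pi4+2\pi\mathbb Z$ only upwards, and the levels $-\frac\pi4+2\pi\mathbb Z$ only downwards. Hence $D$ is bounded. Since $s\sim\tau/2$, the claim follows. ∎

*Proof of part 1.* Put $N(u)=\mathbb E[\sigma(u^\top\xi)\xi]$. By (3),
$$g=\tfrac12(\beta-\Phi_0)+\varepsilon AN(u).$$
The map $N$ is 2-Lipschitz, and $0\le u^\top N(u)\le\|N(u)\|\le2$ on the sphere. Also $N(w^*)=0$, and $N(-w^*)$ is parallel to $w^*$ by the choice of $U$. So the field is locally Lipschitz away from $\beta=0$, and both halves of the target axis are invariant. A flow that starts off the axis never meets it.

The tangential part of $N(u)$ has norm at most
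$$\|N(u)-N(-w^*)\|+2\sin\varphi\le4\varphi.$$
The Gaussian part of the field increases $\varphi$, so $\varphi'\ge-4\varepsilon\varphi$. Since $h_0\ge c\varphi^3$, we get $h_0\ge ce^{-12\varepsilon\tau}$.

We claim that $A<\frac32h_0$ at some time. Otherwise $A'\le\frac{1+\kappa}2(h_0-A)\le-A/6$ throughout, and
$$ce^{-12\varepsilon\tau}\le A\le A(0)e^{-\tau/6}.$$
Since $12\varepsilon<1/6$, this forces $\tau$ to be bounded and $A$ to stay in a compact subset of $(0,\infty)$. But then the flow is global and $\tau\asymp t$, a contradiction.

At a time when $A<\frac32h_0$,
$$L(\beta)-L(0)\le\tfrac A4\big((1+4\varepsilon)A-2h_0\big)<0.$$
From then on, $\beta$ stays in a compact sublevel set of $L$ that excludes zero. There $g$ is Lipschitz and $L'\le-\|g\|^2$, so $g\to0$. As in Du, Lee, and Tian (2018),
$$g^\top z=(1+\varepsilon)\,\mathbb E_{\mathcal D_1}\big[\mathbf 1_{\{\beta^\top x>0\}}\big(\sigma(\beta^\top x)-\sigma(w^{*\top}x)\big)z^\top x\big]>0$$
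for $\beta\notin\{0,w^*\}$, because the density is positive. Hence $\beta\to w^*$.

Finally, let $\zeta=\beta_1+i\beta_2=\rho e^{i\psi}$. Then $\beta^\top\xi=\rho\cos(\psi-\alpha)-\beta_3e^{-S}$, and (2) gives
$$\zeta'=-\Big(\frac12-\frac{\sin\varphi}{2\pi A}+\frac{\kappa\,u^\top g}{A}\Big)\zeta-\varepsilon\,\mathbb E[\sigma(\beta^\top\xi)e^{i\alpha}].$$
Lemma B.3 and $\tau\asymp t$ complete the proof. ∎

*Proof of part 2.* Here $\beta=w$ and $\tau=t$. Let $a=(e_3-e_1)/\sqrt2$, so that $a,e_2,n$ are orthonormal. Write
$$\zeta=a^\top z+i\,e_2^\top z=\rho e^{i\psi},\qquad \nu=n^\top z.$$
Since $\xi=(\cos\alpha)(a-n)+(\sin\alpha)e_2-e^{-S}e_3$, we have
$$w^\top\xi=\rho\cos(\psi-\alpha)-\nu\cos\alpha-w_3e^{-S}. \tag{12}$$
Near $w^*$, it follows that $\sigma(w^\top\xi)\le2\|z\|$, and that this quantity vanishes unless $e^{-S}\le4\|z\|$. By Lemma B.1, the Gaussian part of $g$ is $\frac12\Sigma z+O(\|z\|^2)$. Therefore
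$$z'=-\tfrac12\Sigma z+o(\|z\|),\qquad \zeta'=-\tfrac12\zeta-\varepsilon\,\mathbb E[\sigma(w^\top\xi)e^{i\alpha}]+O(\|z\|^2).$$

In a small ball about $w^*$, $z$ tends to zero without reaching it. While $|\nu|\le\rho$,
$$(\nu/\rho)'=-\tfrac\varepsilon2\,\nu/\rho+o(1)\qquad\text{as }z\to0.$$
After shrinking the ball, its intersection with the open cone $|\nu|<\rho$ is forward invariant, and $\nu/\rho\to0$ on it. By (12), Lemma B.3 applies to every flow from this open set. So $\psi$ is continuous and tends to infinity. Since
$$\|w\|-1=z_3+O(\|z\|^2)=\frac{\rho}{\sqrt2}\big(\cos\psi+o(1)\big),$$
the difference $\|w\|-\|w^*\|$ changes sign infinitely often. ∎
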